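# Online Network Flow Optimization with Buffer-Independent Regret

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study networks that route and process divisible data with finite buffers and may discard data at a fixed price. Requests are i.i.d. with an unknown law and finite second moment. Routing costs and processing rewards form an arbitrary bounded sequence fixed in advance, and circulating data earns no net reward. They are observed only on the data actually handled, with noise variance at most proportional to its volume. The benchmark is the best queue-aware policy in steady state with the same buffers. For buffers of comparable size $B$ and independent traffic sources, we obtain $O(\sqrt{T\log T})$ regret, with a constant that is polynomial in the network parameters and does not depend on $B$. For correlated sources the bound has one further term, which is sublinear and also free of $B$. The controller never exceeds the buffers, uses no dummy data, and needs no Slater or mixing condition. It runs exponential weights over simulated policies whose backlogs are charged at a Lagrange price. The result is information-theoretic, as the number of simulated policies is exponential in the network size. Lower bounds show that it fails if costs react to past arrivals or if the benchmark need not be in steady state.**

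## I. Introduction

### A. Background & Motivation

An analytics service passes data through a chain of virtual network functions (VNFs) whose quality is seen only after they run. Valls, Iosifidis, de Mel and Tassiulas [1] cast the control of such chains as an online flow problem. They point out a constraint that ordinary routing can ignore: a node earns a reward only by processing data that it really holds. Their guarantee is $O(\sqrt T)$ regret against the best static flow, with $O(\sqrt T)$ accumulated imbalance.

That imbalance has to be stored, and the memory of a node does not grow with the horizon. With buffers of size $B$ and random requests, a static flow generally cannot be implemented. The best policy must react to the queues, both to avoid overflow and to keep its best VNFs supplied. This raises the following question: *can a controller that is still learning do as well as the best queue-aware policy with the same memory, and how much does the memory slow down learning?*

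Existing methods suggest that it slows learning considerably. The customary tradeoff of primal-dual methods is a regret of order $\sqrt T+T/B$. Methods that aggregate simulated policies pay for every change of backlog and give order $\sqrt{BT}$ [9], [10]. Even if both bounds carried over to our feedback model, the better of the two would be $T^{2/3}$ at $B=T^{1/3}$. A Markov decision formulation looks no easier. Its state space is exponential in the number of queues, and a critically loaded queue needs about $B^2$ slots to mix.

### B. Methodology & Contributions

We show that, for i.i.d. traffic and costs fixed in advance, the buffer size can be removed from the bound altogether. The proof rests on two estimates in which $B$ cancels.

First, policies can be aggregated at learning rate $\eta$ *without a switching cost* if they leave a fraction of order $\eta B$ of each buffer free. Second, any steady-state policy can be made to leave a fraction $\varepsilon$ free at a cost of order $\varepsilon/B$ per slot. The free space therefore costs order $\eta$ per slot, which is no more than learning costs anyway.

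The contributions are as follows.

*(i) Buffer-Independent Regret:* Under the assumptions of Secs. II and III-A, Theorem 1 gives $O(\sqrt{T\log T})$ regret against all steady-state policies. It holds uniformly in $B$ for a fixed buffer shape, when the sources are independent or the arrival vector takes finitely many values. Corollary 1 then determines, up to this term, the minimax regret against the static benchmark of [1] for each such instance.

*(ii) Priced Exponential Weights:* Algorithm 1 aggregates arbitrary policies that leave a reserve in the buffers. It works under arbitrary traffic and with feedback on real data only (Proposition 1).

*(iii) Performance Limits:* The regret can be $\Omega(\sqrt{BT})$ against policies that are not in steady state, and $\Omega(T/B)$ when costs react to past arrivals (Proposition 2).

**Organization.** Sec. II gives the model and Sec. III the algorithms and the main theorem. Sec. IV draws consequences, Sec. V gives lower bounds, and Sec. VI covers earlier work. Proofs are deferred to the Appendix.

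## II. System Model

We add two features to the model of [1]: finite memory, and the option to discard data at a price. Vector inequalities, minima and $[\cdot]^+$ are entrywise. A set in the nonnegative orthant is *down-closed* if it contains every nonnegative vector below one of its points.

### A. Service Chain and Commodities

There are $m$ queues, one per node and commodity. There are $d$ activities, such as a transmission, a VNF execution, or an early exit from the chain.

Each activity draws from one queue. This is recorded by $H\in\{0,1\}^{m\times d}$, which has a single one in each column. The matrix $K\in\mathbb R_+^{m\times d}$ records the outputs of the activities and can express compression or expansion. Delivery to a sink is a zero column of $K$. We write $A=K-H$.

### B. Decision Variables

Slot $t$ starts with backlog $q_t$. The controller chooses activity levels $x_t\in\mathbb R^d_+$. It then sees the arrivals $\lambda_t\in\mathbb R^m_+$ and a feedback vector $F_t$, and discards $o_t\in\mathbb R^m_+$.

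The network starts empty, and whatever remains after slot $T$ must be discarded. Thus $q_1=q_{T+1}=0$.

### C. Constraints

In every slot we require
$$x_t\in C,\qquad Hx_t\preceq q_t,\qquad q_{t+1}=q_t+Ax_t+\lambda_t-o_t\in Q. \tag{1}$$
The capacity set $C$ and the memory set $Q$ are compact, convex and down-closed. The second condition rules out dummy data. Let $B>0$, $\kappa\ge1$ and $M>0$ satisfy
$$[0,B]^m\subseteq Q\subseteq[0,\kappa B]^m,$$
and, for all $x\in C$,
$$Hx,\ Kx\preceq\kappa B\mathbf 1,\qquad \|x\|_1,\ \|Kx\|_1\le M .$$
So $B$ is the size of the memory and $\kappa$ describes its shape. Equal private buffers that can hold one slot of service and internal inflow have $\kappa=1$. Unequal or shared buffers have a larger $\kappa$.

### D. Cost Functions

Slot $t$ costs $\langle\theta_t,x_t\rangle+\langle c,o_t\rangle$. The discard prices $c$ are known. The vector $\theta_t\in\Theta\subset\mathbb R^d$ is unknown, and its negative entries are rewards.

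**Assumption 1.** *There are known $p\in\mathbb R^m$ and $G>0$ such that $0\preceq\theta-A^\top p\preceq G\mathbf 1$ for all $\theta\in\Theta$, and $0\preceq c+p\preceq G\mathbf 1$.*

This excludes rewards from circulating data. For example, consider a chain that preserves volume, with nonnegative routing and discard costs and rewards of at most one per stage. One can take $p_i$ to be the number of stages left for the data in queue $i$.

Replacing $(\theta_t,c)$ by $(\theta_t-A^\top p,\,c+p)$ adds $\langle p,\sum_t\lambda_t\rangle$ to the cost of any run that starts and ends empty. It adds the same expected amount to the benchmarks below, and the feedback can be shifted accordingly. **We therefore take $p=0$**, so that all costs lie in $[0,G]$.

## III. Online Resource Allocation

### A. Online Problem

The controller faces three obstacles.

(I1) It does not know the law of the arrivals.

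(I2) It learns about an activity only by sending real data through it.

(I3) The costs follow no statistical model.

**Assumption 2.** *Given the past, $\theta_t$ and $x_t$, the feedback $F_{t,j}$ has mean $\theta_{t,j}x_{t,j}$ and variance at most $\sigma^2x_{t,j}$.*

The per-unit feedback is bounded in [1, Theorem 1], which is a special case. Here a very small flow may be almost uninformative.

**Assumption 3.** *The sequence $\theta_1,\dots,\theta_T$ is fixed before the run. Each $\lambda_t$ is independent of the past and has law $P$, with mean $\lambda$ and $\mathbb E\|\lambda_t\|_1^2\le M^2$. The queues are split into known groups with mutually independent arrivals. A single group is allowed.*

Let $P_g$ be the arrival law of group $g$, and $P_{g,t}$ the empirical law of $t$ samples from it. With $W_1$ the Wasserstein distance for the $\ell_1$ norm, define
$$W(t)=\sum_g\mathbb E\,W_1(P_g,P_{g,t}),\qquad \omega_T=\max_{t\le T}\sqrt t\,W(t).$$
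These quantities depend only on the traffic.

### B. Optimality Criterion

A benchmark policy knows $P$, may start from a random backlog in $Q$, and obeys (1) forever. Its decisions are arbitrary randomized functions of the arrivals seen so far. It is *steady* with rates $(z,\bar o)$ if $\mathbb Ex_t=z$ and $\mathbb Eo_t=\bar o$ for all $t$. Since $Q$ is bounded, its rates satisfy
$$z\in C,\qquad Az+\lambda=\bar o\succeq0. \tag{2}$$
Let $Z_Q$ be the set of rates of steady policies.

Every stationary queue-aware rule started from an invariant distribution is steady. Moreover, take any policy that starts and ends empty over $n$ slots, and repeat it with a uniformly random phase. The result is steady, and its rates are the expected time averages of the original policy. Hence the closure of $Z_Q$ contains every long-run average that causal control can achieve with memory $Q$.

**Definition 1** (Regret)**.**
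$$R_T=\mathbb E\sum_{t=1}^T\big(\langle\theta_t,x_t\rangle+\langle c,o_t\rangle\big)-\inf_{(z,\bar o)\in Z_Q}\sum_{t=1}^T\big(\langle\theta_t,z\rangle+\langle c,\bar o\rangle\big).$$

### C. Algorithm

A *virtual policy* causally generates plans $u_t\in C$, backlogs $r_t\succeq0$ and discards $s_t\succeq0$, with the timing of Sec. II-B, such that
$$r_{t+1}\succeq[r_t-Hu_t]^++Ku_t+\lambda_t-s_t. \tag{3}$$
It exists only in simulation, so it may use dummy data. Real policies satisfy (3), and so do convex combinations of virtual policies. A virtual policy is *$(b,\delta)$-admissible* if, almost surely, $r_t\preceq b\mathbf 1$ and $r_t+\delta\mathbf 1\in Q$ for all $t$.

Given $N$ virtual policies and a probability vector $w$, write $u_t^w=\sum_kw^ku_t^k$, and likewise $r_t^w$ and $s_t^w$. Define the penalty
$$\psi(e)=\sum_ic_i\,\varphi(e_i),\qquad \varphi(a)=\int_0^{[a]^+}\min\{1,v/\delta\}\,dv .$$
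Let $L_t^k$ be the estimated cost of policy $k$ before slot $t$, let $w_1$ be uniform, and set
$$J_t(w;q)=\psi(q-r_t^w)-\langle w,L_t\rangle-\tfrac1\eta\mathrm{KL}(w\|w_1).$$

**Algorithm 1** (Priced exponential weights). Set $L_1=0$, $q_1=0$, $\tau=1/(4\eta M)$ and $\gamma=\sigma^2/(4\tau)$. In slot $t$:

1. Form the plan $\bar u_t=u_t^{w_t}$.
2. For each activity $j$ drawing from queue $i$, set $x_{t,j}=\bar u_{t,j}\min\{1,q_{t,i}/(H\bar u_t)_i\}$.
3. Observe $\lambda_t$ and $F_t$. Let $\tilde q=q_t+Ax_t+\lambda_t$.
4. Set $\hat\theta_{t,j}=\max\{(F_{t,j}-\gamma)/\bar u_{t,j},\,-\tau\}$.
5. Set $L_{t+1}^k=L_t^k+\langle\hat\theta_t,u_t^k\rangle+\langle c,s_t^k\rangle$.
6. Choose $w_{t+1}\in\arg\max_wJ_{t+1}(w;\tilde q)$.
7. Set $q_{t+1}=\min\{\tilde q,\ r_{t+1}^{w_{t+1}}+\delta\mathbf 1\}$ and discard the rest.

In steps 2 and 4, $x_{t,j}=\hat\theta_{t,j}=0$ when $\bar u_{t,j}=0$.

The weights have a primal-dual form:
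$$w_t^k\propto\exp\!\big(-\eta\,(L_t^k+\langle y_t,r_t^k\rangle)\big),\qquad y_t=\nabla\psi(q_t-r_t^{w_t}). \tag{4}$$
Each policy is charged for its past cost and for its present backlog, the latter at price $y_t$.

The sign of this charge is important. When the real queue is above its reference $r_t^{w_t}$, the weights move towards policies with *less* backlog, and hence further from the real state. A switching penalty would move them the other way. With this sign, a weight change of size $\Delta$ enters the analysis as $(b\Delta)^2/\delta$ rather than $b\Delta$, and the entropy term absorbs it.

**Proposition 1** (Aggregation)**.** *Let Assumption 1 hold with $p=0$, and let Assumption 2 hold. Arrivals and costs may be arbitrary and may depend on the past. Suppose that the $N$ policies are $(b,\delta)$-admissible, that $Hx,Kx\preceq b\mathbf 1$ on $C$, and that*
$$\delta\ge5\eta mGb^2,\qquad \eta GM\le 1/4 .$$
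*Then Algorithm 1 satisfies (1), keeps $q_t\preceq(b+\delta)\mathbf 1$, and for all $k$ and $n$,*
$$\mathbb E\sum_{t\le n}\big(\langle\theta_t,x_t\rangle+\langle c,o_t\rangle\big)\le\mathbb E\sum_{t\le n}\big(\langle\theta_t,u_t^k\rangle+\langle c,s_t^k\rangle\big)+\frac{\ln N}\eta+13\eta n\,(G^2M^2+\sigma^2Md).$$

It remains to choose the virtual policies. Put
$$S^2=m\kappa^2G^2M^2+\sigma^2Md,\qquad\Lambda=d\ln(2dT).$$

**Algorithm 2.** Discard the arrivals of slot 1. For $n=1,2,4,\dots$ with $n<T$, operate slots $n+1,\dots,\min\{2n,T\}$ as one epoch:

1. Set $\eta=\sqrt{\Lambda/n}/S$. If $\eta GM>1/(10m\kappa)$, discard all arrivals of this epoch and skip the remaining steps. Otherwise set
$$b_*=\frac1{10\eta mG\kappa},\qquad b=\min\{\kappa B,b_*\},\qquad\delta=5\eta mGb^2. \tag{5}$$
2. Round the first $n$ arrival vectors down to multiples of $M/(mn)$. Let $\hat P$ be the product over groups of their empirical laws.
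3. Let $\mathcal V$ be the set of virtual policies for this epoch that, under i.i.d. arrivals from $\hat P$, are $(b,\delta)$-admissible and have the same mean plan $\mathbb Eu_t$ in every slot.
4. Partition $[0,M]^d$ into $(dn)^d$ equal cubes. For each cube containing the mean plan of some member of $\mathcal V$, select one such member whose expected total discard cost is within $GM$ of the infimum for that cube.
5. Drive the selected policies with the surrogate arrivals $\hat\lambda_t$ of Lemma 4, and add $[\lambda_t-\hat\lambda_t]^+$ to their discards. Run Algorithm 1 on them, and empty the network in the last slot of the epoch.

The set $\mathcal V$ is nonempty, since it contains the policy that discards everything. The rounding leaves countably many possible $\hat P$, so the selection in step 4 is measurable.

**Theorem 1** (Buffer-independent regret)**.** *Under Assumptions 1–3 and for $T\ge2$, Algorithm 2 satisfies (1) in every slot and, for every $B>0$,*
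$$R_T\le240\,S\sqrt{dT\ln(2dT)}+21\,G\,\omega_T\sqrt T .$$
*Moreover:*

*(a) If the arrivals to different queues are independent and each queue is its own group, then $\omega_T\le M\sqrt m\,\big(2+\sqrt{1.5\ln(1+\sqrt T)}\big)$. Hence $R_T=O\big(S\sqrt{dT\ln(2dT)}\big)$ with an absolute constant.*

*(b) If there is one group and $\lambda_t$ takes at most $k$ values, then $\omega_T\le M\sqrt k$.*

*(c) For every fixed $P$, $\omega_T=o(\sqrt T)$.*

The memory enters only through its shape $\kappa$. The theorem also covers critically loaded and overloaded networks, and benchmark policies that mix arbitrarily slowly.

## IV. Extensions & Discussion

*1) The static benchmark:* Suppose that $X=\{x\in C: Ax+\lambda=0\}$, the benchmark set of [1], is nonempty. Define
$$\mathrm{gap}_Q=\sup_{\theta\in\Theta}\Big[\inf_{(z,\bar o)\in Z_Q}\big(\langle\theta,z\rangle+\langle c,\bar o\rangle\big)-\min_{x\in X}\langle\theta,x\rangle\Big].$$
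This is the loss due to finite memory when everything is known and constant.

**Corollary 1.** *Let Assumptions 1–3 hold with $\Theta$ convex, and let $U_T$ be the bound of Theorem 1. Among controllers obeying (1), the minimax regret against $X$ lies between $T\,\mathrm{gap}_Q$ and $T\,\mathrm{gap}_Q+U_T$. The lower bound holds even if $P$ is known, and Algorithm 2 attains the upper bound.*

So the cost of finite memory and the cost of learning add, and the first appears with coefficient exactly one.

*2) Libraries of policies:* Step 4 of Algorithm 2 solves exponentially many planning problems, and we claim no efficient implementation. With a given library of $N$ policies, Algorithm 1 needs only their simulation and one $N$-variable concave program per slot.

**Corollary 2.** *Let Assumptions 1 and 2 hold and let $N\ge2$.*

*(a) Under Assumption 3 with $P$ known, the regret against $N$ given steady policies with known rates can be kept below $65S\sqrt{T\ln N}$.*

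*(b) Under arbitrary costs and arbitrary arrivals with $\mathbb E\|\lambda_t\|_1\le M$, consider any $N$ given policies that obey (1) and start and end empty. The expected excess cost over each of them can be kept below $15S'\sqrt{T\ln N}$, where $S'^2=G^2M^2+\sigma^2Md+m\kappa^2G^2MB$.*

*3) What is not settled:* We do not know whether the dependence on $\kappa$ or the term $\omega_T$ is necessary, and the powers of $m$ and $d$ may not be optimal. The proof uses divisible data and does not cover indivisible packets or holding costs.

## V. Performance Limits

The next result shows that the rate of Theorem 1 is tight up to the logarithm. It also shows that neither the steady benchmark nor the fixed cost sequence can be dropped.

**Proposition 2.** *Consider one queue with an integer buffer size $B\ge2$, discard price one, and costs in $[0,1]$ that are fully revealed after each slot. For every controller:*

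*(a) With unit arrivals and two activities, some fixed cost sequence gives $R_T=\Omega(\sqrt T)$.*

*(b) With unit arrivals, one activity and $T\ge5B$, some fixed cost sequence gives regret $\Omega(\sqrt{BT})$ against the better of two periodic policies started empty.*

*(c) With fair Bernoulli arrivals and one activity, costs that depend on past arrivals can force expected regret at least $B\lfloor T/(128B^2)\rfloor$ against a steady policy.*

Part (b) also shows that the factor $\sqrt B$ in Corollary 2(b) is needed.

## VI. Related Work

**Learning in Networks.** The works [1]–[3] obtain $O(\sqrt T)$ regret against static benchmarks, with imbalance or storage of order $\sqrt T$. Chadaga and Modiano [4] obtain $O(\sqrt T\log T)$ regret for unknown constant link costs, using dummy packets and unbounded buffers. Dai and Huang [5] treat adversarial networks with bandit feedback, under stability and slow-variation conditions on the reference policy. For known costs, [6]–[8] handle underflow, small backlogs or finite buffers, and bound the gap to a static relaxation. These works do not compete with the exact finite-buffer optimum.

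**Aggregating Policies.** The closest results are [9] and [10]. Geulen, Vöcking and Winkler [9] combine $N$ strategies for one buffer under full information, with regret of order $\sqrt{BT\log N}$, and give a matching lower bound. Proposition 2(b) is a variant of that bound for our model. Xu [10] averages simulated trajectories of a linear system and charges each change of reference its recovery cost. He shows that this reduction is tight up to a system-dependent factor, for unconstrained inputs and trajectory benchmarks. Scalar storage with decay is studied in [11], where the regret grows with the retention time.

We share with [9], [10] the idea of averaging simulated policies. The new elements are the backlog price in (4), and the fact that the reserve it needs has a cost independent of $B$.

**Adversarial MDPs.** The bounds in [12], [13] grow with the mixing time. With bandit feedback, switching costs can force regret of order $T^{2/3}$ up to logarithms [14]. Divisibility lets our controller run a mixture of policies and explore without switching.

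**Tools.** The estimator follows EXP4 [15], with an optimistic bias in the spirit of [16]. Leaving a reserve is a form of constraint tightening, as in [17]. Lemma 3 uses a standard quadratic drift bound. Lemma 4 adapts the independence of sequential ranks that underlies conformal prediction [18].

## VII. Conclusions

With divisible data, independent i.i.d. sources and costs fixed in advance, a network with buffers of comparable size can be controlled within $O(\sqrt{T\log T})$ of its best steady-state policy, whatever that size is. The main open question is how much of this guarantee a computationally efficient controller can retain.

## Appendix

### A. Preliminaries

We work under the hypotheses of Proposition 1.

**Lemma 1** (Estimates)**.** *Conditionally on the past, $\theta_t$ and $x_t$, and omitting the index $t$,*
$$\mathbb E\hat\theta_j\le\theta_j,\qquad \bar u_j\,\mathbb E\hat\theta_j\ge\theta_jx_j-\gamma,\qquad \bar u_j\,\mathbb E\hat\theta_j^2\le2G^2\bar u_j+3\sigma^2 .$$

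*Proof:* The case $\bar u_j=0$ is immediate. Otherwise let $Y=F_j/\bar u_j$ and $\beta=\gamma/\bar u_j$. Since $x_j\le\bar u_j$, the variable $Y$ has mean $\mu\in[0,\theta_j]$ and variance at most $\sigma^2/\bar u_j=4\tau\beta$.

We have $\hat\theta_j=[Y-\beta+\tau]^+-\tau$. Apply $[a]^+\le(a+v)^2/(4v)$ with $v=\mu+\tau+\beta$ to get
$$\mathbb E\hat\theta_j+\tau\le\frac{4(\mu+\tau)^2+4\tau\beta}{4(\mu+\tau+\beta)}\le\mu+\tau .$$
The second claim follows from $\bar u_j\hat\theta_j\ge F_j-\gamma$. For the third, $|\hat\theta_j|\le|Y|+\min\{\tau,\beta\}$, so $\hat\theta_j^2\le2Y^2+2\tau\beta$. ∎

We next verify (4). The entropy has infinite slope at the boundary of the simplex, so the maximizer in step 6 is interior. Its first-order condition is (4) with $\tilde q$ in place of $q_{t+1}$. Step 7 only lowers coordinates of $\tilde q-r_{t+1}^{w_{t+1}}$ that exceed $\delta$, and lowers them to $\delta$. This leaves $\nabla\psi$ unchanged and reduces $\psi$ by exactly $\langle c,o_t\rangle$.

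Hence (4) holds, and $\Phi_t:=J_t(w_t;q_t)$ satisfies
$$\Phi_{t+1}+\langle c,o_t\rangle=J_{t+1}(w_{t+1};\tilde q). \tag{6}$$
At $t=1$ we have $y_1=0$ and $\Phi_1=0$, and (4) holds trivially.

**Lemma 2** (Stability)**.** *Let $w$ be a probability vector and $\Delta=\frac12\|w-w_t\|_1$. If $\|a\|_\infty,\|g\|_\infty\le b\Delta$, then*
$$\psi\big([q_t-r_t^w+a]^++g\big)-\langle w,L_t\rangle-\tfrac1\eta\mathrm{KL}(w\|w_1)\le\Phi_t+\langle y_t,a+g\rangle-\tfrac1{2\eta}\mathrm{KL}(w\|w_t).$$

*Proof:* Let $e=q_t-r_t^{w_t}$ and $v=r_t^{w_t}-r_t^w$, so that $\|v\|_\infty\le b\Delta$. The derivative $\varphi'$ is $1/\delta$-Lipschitz. Neither $\varphi$ nor $\varphi'$ changes when its argument is replaced by its positive part. In each coordinate, therefore,
$$\begin{aligned}\varphi([e+v+a]^++g)&\le\varphi(e+v+a)+\varphi'(e+v+a)\,g+\frac{g^2}{2\delta}\\&\le\varphi(e)+\varphi'(e)(v+a+g)+\frac{(|v+a|+|g|)^2}{2\delta}.\end{aligned}$$
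Multiply by $c_i$ and sum over $i$. The quadratic terms total at most $9mGb^2\Delta^2/(2\delta)$. By Pinsker's inequality $\Delta^2\le\frac12\mathrm{KL}(w\|w_t)$, and $\delta\ge5\eta mGb^2$, so this total is at most $\mathrm{KL}(w\|w_t)/(2\eta)$.

Finally, (4) gives the identity
$$\langle y_t,v\rangle-\langle w,L_t\rangle-\tfrac1\eta\mathrm{KL}(w\|w_1)=-\langle w_t,L_t\rangle-\tfrac1\eta\mathrm{KL}(w_t\|w_1)-\tfrac1\eta\mathrm{KL}(w\|w_t).$$
Adding it to the previous bound proves the lemma. ∎

The same quadratic estimate, applied between any two weight vectors, shows that $J_t$ is concave in $w$.

### B. Proof of Proposition 1

We have $x_t\preceq\bar u_t\in C$ and $q_t-Hx_t=[q_t-H\bar u_t]^+$. Also $0\preceq q_{t+1}\preceq r_{t+1}^{w_{t+1}}+\delta\mathbf 1\in Q$. This proves (1) and the backlog bound.

Fix $t$ and put $w=w_{t+1}$, $a=H(u_t^w-\bar u_t)$ and $g=K(\bar u_t-u_t^w)$. The real backlog satisfies $\tilde q\preceq[q_t-H\bar u_t]^++K\bar u_t+\lambda_t$. Subtract (3) for the mixture $w$. The arrivals cancel, leaving
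$$\tilde q-r_{t+1}^w\preceq[q_t-r_t^w+a]^++g+s_t^w .$$

The function $\psi$ is nondecreasing, and $\psi(e+s)\le\psi(e)+\langle c,s\rangle$ for $s\succeq0$. The resulting term $\langle c,s_t^w\rangle$ cancels against the same term in $\langle w,L_{t+1}\rangle$.

Lemma 2 applies, because the entries of $Hu_t^k$ and $Ku_t^k$ lie in $[0,b]$. Since $a+g=A(\bar u_t-u_t^w)$, equation (6) gives
$$\langle\hat\theta_t,\bar u_t\rangle+\langle c,o_t\rangle+\Phi_{t+1}-\Phi_t\le\langle w_t-w,\ell\rangle-\tfrac1{2\eta}\mathrm{KL}(w\|w_t),$$
where $\ell^k=\langle\hat\theta_t+A^\top y_t,u_t^k\rangle$.

The supremum of the right side over $w$ is
$$\langle w_t,\ell\rangle+\tfrac1{2\eta}\ln\sum_kw_t^ke^{-2\eta\ell^k}.$$
As $0\preceq y_t\preceq G\mathbf 1$, we have $|\langle y_t,Au_t^k\rangle|\le GM$. Hence $2\eta\ell^k\ge-2\eta M(\tau+G)\ge-1$. Since $e^{-v}\le1-v+v^2$ for $v\ge-1$, the supremum is at most $2\eta\sum_kw_t^k(\ell^k)^2$.

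By Cauchy–Schwarz and Lemma 1,
$$\mathbb E\sum_kw_t^k(\ell^k)^2\le2M\,\mathbb E\sum_j\bar u_{t,j}\hat\theta_{t,j}^2+2G^2M^2\le6(G^2M^2+\sigma^2Md).$$

Now sum over $t\le n$. Lemma 2 with $a=g=0$ and $w$ concentrated on $k$ gives $\Phi_{n+1}\ge-L_{n+1}^k-(\ln N)/\eta$. Lemma 1 gives
$$\mathbb E\langle\hat\theta_t,u_t^k\rangle\le\mathbb E\langle\theta_t,u_t^k\rangle,\qquad \mathbb E\langle\hat\theta_t,\bar u_t\rangle\ge\mathbb E\langle\theta_t,x_t\rangle-d\gamma .$$
Since $d\gamma=\eta\sigma^2Md$, the proposition follows. ∎

### C. Proof of Theorem 1

**Proof outline.** Lemma 3 creates the reserve at a cost independent of $B$. Lemma 4 lets us run policies designed for $\hat P$ on the real traffic. We then bound the regret of each epoch.

**Lemma 3** (Cost of the reserve)**.** *Let $\eta GM\le1/(10m\kappa)$, and define $b,\delta$ by (5). Then the conditions on $b,\delta,\eta$ in Proposition 1 hold. Under Assumption 3, for every steady policy with rates $(z,\bar o)$ there is a $(b,\delta)$-admissible virtual policy with $\mathbb Eu_t=z$ for all $t$ and*
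$$\mathbb E\sum_{t\le n}\langle c,s_t\rangle\le n\langle c,\bar o\rangle+\frac1{40\eta}+50\,\eta n\,m\kappa^2G^2M^2\qquad\text{for all }n.$$

*Proof:* Both $\kappa B$ and $b_*\ge M$ bound the entries of $Hx$ and $Kx$ on $C$. The other two conditions are immediate. Put $\varepsilon=b/b_*\le1$ and $h=b/(2\kappa)\le B/2$, so that $\delta=\varepsilon h$.

Consider the *queue-blind* virtual policy that always plans $z$, starts empty, and evolves as
$$r_{t+1}=\min\{h\mathbf 1,\ [r_t-Hz]^++Kz+\lambda_t\},$$
discarding the excess.

Fix a queue $i$ and omit its index. Let $\alpha=(Hz)_i$ and $a_t=(Kz+\lambda_t)_i$. By (2), $\mathbb Ea_t-\alpha=\bar o_i\ge0$. Let $\nu_t=[\alpha-r_t]^+$ be the unused service and $f_t=h-r_t$ the free space. Flow balance gives
$$\mathbb E\sum_{t\le n}s_t\le n\bar o_i+\mathbb E\sum_{t\le n}\nu_t.$$

After service the free space is $f'=f_t+\alpha-\nu_t\in[f_t,h]$, and $f'=h$ whenever $\nu_t>0$. Hence $f'^2\le(f_t+\alpha)^2-2h\nu_t$. Since $f_{t+1}=[f'-a_t]^+$,
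$$f_{t+1}^2\le f_t^2+2f_t(\alpha-a_t)+\alpha^2+a_t^2-2h\nu_t .$$
The variable $a_t$ is independent of $f_t$, so the second term has nonpositive mean. Summing over $t$ gives
$$2h\,\mathbb E\sum_{t\le n}\nu_t\le h^2+n(\alpha^2+\mathbb Ea_1^2).$$
The sum of $\alpha^2+\mathbb Ea_1^2$ over all queues is at most $5M^2$. So the blind policy has expected discard cost at most
$$n\langle c,\bar o\rangle+G\Big(\frac{mh}2+\frac{5nM^2}{2h}\Big).$$

Now mix the steady policy, with weight $1-\varepsilon$, and the blind policy, with weight $\varepsilon$. The mean plan of the mixture is $z$. Its backlog plus $\delta\mathbf 1$ equals
$$(1-\varepsilon)q_t+\varepsilon(r_t+h\mathbf 1),$$
where $q_t$ is the backlog of the steady policy. This lies in $Q$, because $r_t+h\mathbf 1\preceq B\mathbf 1$. The backlog of the mixture is at most $b\mathbf 1$, because either $b=\kappa B$ or $\varepsilon=1$.

The two extra discard costs are
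$$\frac{\varepsilon Gmh}2\le\frac1{40\eta},\qquad \frac{5\varepsilon GnM^2}{2h}=\frac{5\kappa GnM^2}{b_*}=50\,\eta n\,m\kappa^2G^2M^2 .$$
The buffer size has cancelled in the ratio $\varepsilon/h$. ∎

**Lemma 4** (Surrogate arrivals)**.** *Fix a product law $\hat P=\prod_g\hat P_g$ with finite support, and let $D=\sum_gW_1(P_g,\hat P_g)$. Without knowing $P$, one can generate $\hat\lambda_t$ from $\lambda_1,\dots,\lambda_t$ and private randomness so that the $\hat\lambda_t$ are i.i.d. with law $\hat P$ and*
$$\mathbb E\|\lambda_t-\hat\lambda_t\|_1\le2W(t)+D .$$

*Proof:* Treat the groups separately, with independent randomness. Attach an independent uniform tag to each arrival. At time $t$, sort $\lambda_1,\dots,\lambda_t$ lexicographically, breaking ties by tags. Draw fresh samples $\xi_1,\dots,\xi_t$ from $\hat P_g$. Match the sorted list to these samples at minimum $\ell_1$ cost, with a fixed rule for ties. Let $\hat\lambda_t$ be the partner of $\lambda_t$.

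Let $\mathcal G_t$ be generated by the sorted tagged list at time $t$ and by all later arrivals, tags and draws. By exchangeability, the position of $\lambda_t$ in the list is uniform and independent of $\mathcal G_t$ and of the $\xi$'s. So $\hat\lambda_t$ is a uniformly chosen $\xi$. It therefore has law $\hat P_g$ and is independent of $\mathcal G_t$. All later surrogates are $\mathcal G_t$-measurable, which proves independence.

For the same reason, $\mathbb E\|\lambda_t-\hat\lambda_t\|_1$ equals the expected $W_1$ distance between the two empirical laws. Couple each $\xi$ optimally with a fresh sample from $P_g$. The triangle inequality then bounds this expected distance by $2\,\mathbb EW_1(P_g,P_{g,t})+W_1(P_g,\hat P_g)$. Sum over groups. ∎

**Regret of an epoch.** Fix a steady policy with rates $(z,\bar o)$, and consider epoch $n$, which has at most $n$ slots. Note that $\eta nS^2=\Lambda/\eta=S\sqrt{\Lambda n}$ and $\Lambda>1$.

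If $\eta GM>1/(10m\kappa)$, the epoch costs at most $nGM\le10\,\eta nS^2$, and the benchmark cost is nonnegative. Otherwise, condition on the first $n$ slots and count time from the start of the epoch.

The virtual policy of Lemma 3 can be driven by arrivals from $\hat P$ as follows. On seeing $\hat\lambda_t$, draw $\lambda'_t\sim P$ from an optimal coupling, feed $\lambda'_t$ to the policy, and additionally discard $[\hat\lambda_t-\lambda'_t]^+$. This gives a member of $\mathcal V$ with mean plan $z$, at an extra cost of at most $nGD$.

Let $k$ be the policy selected from the cube containing $z$. Its mean plan is within $M/n$ of $z$ in $\ell_1$, and the $\theta_t$ are deterministic. So passing to $k$ adds at most $GM$ to the cost of the plans and $GM$ to the cost of the discards.

In step 5, the selected policies satisfy (3) for the real arrivals. By Lemma 4, their plans and backlogs have exactly the law they were designed for. The added discards cost at most $G\sum_{t\le n}(2W(t)+D)$ in expectation.

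Proposition 1 applies with $\ln N\le d\ln(dn)\le\Lambda$. Emptying the network costs at most $Gm(b+\delta)\le0.15/\eta$. Also $\mathbb ED\le W(n)+M/n$. The expected regret of the epoch is therefore at most
$$\frac{\Lambda+0.175}\eta+63\,\eta nS^2+4GM+2GnW(n)+2G\sum_{t\le n}W(t)\le69\,S\sqrt{\Lambda n}+6G\omega_T\sqrt n .$$
The sum of $\sqrt n$ over the epochs is at most $3.42\sqrt T$, and slot 1 costs at most $GM$. This proves the regret bound. Feasibility follows from Proposition 1.

**Bounds on $\omega_T$.** For (a), consider one queue with second moment $v^2>0$ and tail function $\bar F$. Its expected empirical distance is at most
$$\int_0^\infty\min\Big\{\sqrt{\bar F(x)/t},\ 2\bar F(x)\Big\}\,dx .$$
The part beyond $v\sqrt t$ is at most $2v/\sqrt t$, because $\bar F(x)\le v^2/x^2$. For the rest, $\int_0^\infty(x+v)\bar F(x)\,dx\le1.5v^2$, so Cauchy–Schwarz gives the bound $v\sqrt{1.5\ln(1+\sqrt t)/t}$. The values $v$ sum over the queues to at most $M\sqrt m$.

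For (b), moving mass through the origin gives
$$W(t)\le\sum_a\|a\|_1\sqrt{P(a)/t}\le M\sqrt{k/t}.$$

For (c), $W(t)\to0$ for every law with a finite mean, so $\max_{t\le T}\sqrt{t/T}\,W(t)\to0$. ∎

### D. Proofs of the Corollaries

*Corollary 1.* Both benchmarks depend on the costs only through $\frac1T\sum_t\theta_t$, which lies in $\Theta$. They therefore differ by at most $T\,\mathrm{gap}_Q$, and Theorem 1 gives the upper bound. For the lower bound, take $\theta_t$ constant and the feedback noiseless. Any controller starts and ends empty, so its average rates lie in $Z_Q$ by Sec. III-B. ∎

*Corollary 2.* For (a), take $\eta=\sqrt{(\ln N)/T}/S$. If $\eta GM>1/(10m\kappa)$, discard everything as before. Otherwise apply Lemma 3 to each policy and run Algorithm 1. The regret is at most $(\ln N+0.175)/\eta+63\eta TS^2$.

For (b), take $\eta=\sqrt{(\ln N)/T}/S'$, $b=\kappa B$, $\varepsilon=5\eta mG\kappa^2B$ and $\delta=\varepsilon B$. If $\varepsilon>1$ or $\eta GM>1/4$, discarding everything costs at most $TGM\le5\eta TS'^2$. Otherwise scale each policy by $1-\varepsilon$ and let it also discard $\varepsilon\lambda_t$. This makes it $(b,\delta)$-admissible at an extra cost of at most $\varepsilon GMT$. Now apply Proposition 1, and add $Gm\kappa B\le1/(5\eta)$ for the final emptying. ∎

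### E. Proof of Proposition 2

We use Khintchine's inequality: a sum of $n$ independent fair signs has expected absolute value at least $\sqrt{n/2}$. In (a) and (b) the costs are random and independent of the controller, so some fixed sequence attains the average.

*(a)* Take two links to the sink with joint capacity one and independent fair $\{0,1\}$ costs. Each unit costs the controller at least $1/2$ in expectation. Always using the better link is steady and has expected cost $T/2-\Omega(\sqrt T)$.

*(b)* Let the capacity be two and $h=B-1$. After slot 1, use $n=\lfloor(T-1)/(5h)\rfloor$ periods, each with five phases of $h$ slots. The phases have costs $1,\frac12,\xi,1,0$, where $\xi$ is a fresh fair bit in each period. All other slots have cost zero.

The two policies serve at rates $(0,2,1,0,2)$ and $(0,1,2,0,2)$ in the five phases, and at rate one after the last period. Both are feasible. Per period they pay $h+h\xi$ and $h/2+2h\xi$. The better one thus has expected cost $3hn/2-\Omega(h\sqrt n)$, plus one for the final discard, which the controller also pays.

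From the slot before a period to the end of its fourth phase, $4h+1$ units arrive and at most $h+1$ can remain. So the controller must remove at least $3h$ units by service in these four phases, or by discards in these phases and the preceding slot. Suppose it removes $v$ units in this way before the third phase, when $\xi$ is still unknown. It then pays at least $v/2+\xi[3h-v]^+$, whose mean is at least $3h/2$. These charges are disjoint across periods, so the regret is $\Omega(h\sqrt n)=\Omega(\sqrt{BT})$.

*(c)* Let the capacity be one. Serving each arrival in the next slot is steady with rates $(1/2,0)$. Define recursively $\bar x_t=\mathbb E[x_t\mid\lambda_1,\dots,\lambda_{t-1}]$, and let $\theta_t=1$ if $\bar x_t>1/2$ and $\theta_t=0$ otherwise. The regret against this policy is
$$\mathbb E\sum_t\big([\bar x_t-\tfrac12]^++o_t\big).$$

On any window of slots, $\sum(x_t+o_t)\ge\sum\lambda_t-B$. Conditioning on all arrivals shows that the window contributes at least $\mathbb E\big[\sum(\lambda_t-\frac12)-B\big]^+$ to the regret. For a window of $128B^2$ slots, this is at least $2B-B=B$. Summing over disjoint windows completes the proof. ∎
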